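# Natural Gradient Descent Follows Its Linearization at Nearly Minimal Overparameterization: A Sharp Bound on the Prediction Error

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The neural tangent kernel (NTK) replaces a network by its linearization at initialization and so turns training into kernel regression [Jacot et al., 2018, Lee et al., 2019]. Rudner et al. [2019] carried this idea over to natural gradient descent. Their main theorem bounds the gap between the true and the linearized prediction at a test point. It applies to any architecture, but it presupposes that the Gram matrix stays invertible, involves the unknown trajectory, and does not tend to zero with the width. They left open which finite networks actually follow their linearization.

For deep networks and a fixed training set, Karakida and Osawa [2020] showed that the gap vanishes as the width $m$ grows, with estimates of order $m^{-1/2}$. For ordinary gradient descent, corrections of order $1/m$ were found by Dyer and Gur-Ari [2020] and Huang and Yau [2020]. Results that track the sample size $n$ typically need many more parameters $p$ than samples. The convergence proof of Zhang et al. [2019] for natural gradient descent needs width of order $n^4$ (see also Cai et al. [2019]). The Jacobian stability argument of Oymak and Soltanolkotabi [2020] needs $p$ of order $n^2$, and later improvements concern the training loss [Song et al., 2021, Razborov, 2022]. In contrast, the linearized model is well understood once $p/n$ is polylogarithmically large [Montanari and Zhong, 2022]. Networks of that size have been tied to their linearization by inflating the output scale, which suppresses the nonlinearity [Chizat et al., 2019, Daniely, 2019, Bombari et al., 2022].

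We reach this size at the usual NTK scale. We consider two-layer networks with an odd analytic activation such as $\tanh$, $n\le d^2$ well-spread inputs in dimension $d$, and random targets, for example noisy samples of a Gaussian process. Natural gradient descent then follows its linearization at test points, for all time, as soon as $p\ge n\,\mathrm{polylog}(p)$. The width can thus be about $n/d$. If the initial output is zero, the prediction error is at most $(n/p)\,\mathrm{polylog}(p)$, and we prove that this rate is sharp up to logarithms. We also show that the trained prediction is the sum of a geometrically convergent series computable at initialization. To our knowledge, no earlier linearization bound at this scale reaches a nearly linear number of parameters.

## 2 Preliminaries

This section recalls the training dynamics and specifies the network and the data.

### 2.1 Natural Gradient Descent and Its Linearization

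Let $X\in\mathbb R^{n\times d}$ have the training inputs $x_1,\dots,x_n$ as rows, and let $Y\in\mathbb R^n$ hold the targets. For a network $f_\theta$ with scalar output, write
$$J=\nabla_\theta f_\theta(X),\qquad J(x)=\nabla_\theta f_\theta(x),\qquad G=JJ^\top,\qquad J^+=J^\top G^{-1}.$$
A subscript $t$ means evaluation at $\theta_t$. With MSE loss, learning rate $\eta$ and likelihood variance $\sigma^2$, the dynamics and the natural NTK of Rudner et al. [2019] are
$$\dot\theta_t=-\eta\sigma^2J_t^+\big(f_{\theta_t}(X)-Y\big),\qquad \hat\Theta^{\rm nat}_t(x,X)=n\sigma^2J_t(x)J_t^+.\tag{1}$$

Put $r=Y-f_{\theta_0}(X)$ and $s=1-e^{-\eta\sigma^2t}$. Suppose that
$$\theta'(s)=J^+(\theta(s))\,r,\qquad\theta(0)=\theta_0\tag{2}$$
has a solution on $[0,1]$. Then $f_{\theta(s)}(X)=f_{\theta_0}(X)+sr$. Hence $\theta_t=\theta(s)$ solves (1) and converges to the interpolant $\theta_\infty=\theta(1)$.

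For a test point $x$, let $h(s)=f_{\theta(s)}(x)$, with Taylor coefficients $h_k$ at $s=0$. Each $h_k$ is a homogeneous polynomial of degree $k$ in $r$, determined by derivatives of the network at $\theta_0$. The linearized prediction is
$$f^{\rm lin}_{\theta_t}(x)=f_{\theta_0}(x)+sJ_0(x)J_0^+r=h_0+h_1s.\tag{3}$$
(Equation (17) of Rudner et al. [2019] has an additional factor $\sigma^2$, which must be dropped for consistency with their Corollary 1.)

### 2.2 Network and Initialization

We train the $p=md$ weights $\theta=(w_1,\dots,w_m)^\top\in\mathbb R^{m\times d}$ of
$$f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\,\phi(w_j\cdot x),\qquad a_j\in\{\pm1\}\text{ fixed}.$$
We allow three initializations. The last two are the usual ways of making the initial output zero [Chizat et al., 2019].

- *Standard:* the $w_j$ are independent $\mathcal N(0,I_d)$.
- *Centered:* as in the standard case, with the frozen function $f_{\theta_0}$ subtracted from the output.
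- *Antisymmetric:* $w_1,\dots,w_{m/2}$ are independent $\mathcal N(0,I_d)$, $w_{j+m/2}=w_j$ and $a_{j+m/2}=-a_j$.

**Assumption 1** (Activation)**.** *The function $\phi:\mathbb R\to\mathbb R$ is odd and not linear, and $\mathbb E\phi'(z)\neq0$ for $z\sim\mathcal N(0,1)$. It extends holomorphically, with bounded derivative, to a strip $|\mathrm{Im}\,z|<3\nu$.*

Examples are $\tanh$, $\mathrm{erf}$, $\arctan$ and $\sin$.

### 2.3 Inputs and Targets

**Assumption 2** (Well-Spread Inputs)**.** *The $x_i$ are unit vectors and $2\le d\le n\le d^2$. For a constant $K\ge2$:*

1. *$\|X_I\|^2\le K\log n\,(1+|I|/d)$ for every set $I$ of rows;*
2. *$\|\sum_iu_i(x_ix_i^\top-I_d/d)\|_F^2\le K\log n\,\|u\|^2$ for every $u\in\mathbb R^n$;*
3. *$\sum_{k\ne i}|x_i\cdot x_k|^5\le1/2$ for every $i$.*

Let $S=(I_n+XX^\top)^{1/2}$.

**Assumption 3** (Random Targets)**.** *We have $Y=F(\xi)$, where $\xi$ is a standard Gaussian vector independent of $\theta_0$. The map $F$ is odd and $C^1$, may depend on $X$, and satisfies $\|S^{-1}DF\|\le R$ everywhere for some $R\ge1$.*

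**Proposition 1** (Admissible Data)**.**

*(a) Let $d\le n\le2d^2$, and draw the inputs independently and uniformly from the unit sphere or from $\{\pm d^{-1/2}\}^d$. Conditions 1–3 hold with an absolute $K$, with probability tending to one as $d\to\infty$.*

*(b) Under Assumption 2, let $Y$ be a sample at $X$ of a centered Gaussian process, plus independent Gaussian noise of variance at most one. Suppose the process has covariance*
$$b_1u+b_2(u^2-1/d)+\sum_{k\ge3}b_ku^k,\qquad u=x\cdot x',\quad b_k\ge0,\quad\sum_kb_k\le1.$$
*Then Assumption 3 holds with $R^2=4K\log n$.*

*Proof.* See Appendix B. □

Part (b) covers pure noise and noisy random linear targets. Up to scale, it also covers the priors given by the network's own infinite-width covariance and NTK.

## 3 Training Dynamics in Complex Time

In this section, we extend the solution of (2) from the training interval $[0,1]$ to a much larger complex disc. Transposes are never conjugated, so (2) is a holomorphic differential equation. The positive constants $c,C,p_0$ depend only on $\phi$ and $K$.

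**Proposition 2** (Holomorphic Extension of the Training Dynamics)**.** *There are absolute constants $C_0,C_1$ with the following property. Let Assumptions 1–3 hold, let $p\ge p_0$, and suppose that*
$$T\overset{\rm def}=\frac{\sqrt{p/n}}{R\,(\log p)^{C_0}}\ge2.$$
*Fix a unit vector $x$. With probability at least $1-p^{-10}$ over $(Y,\theta_0)$, Equation (2) has a holomorphic solution on $|s|\le T$, and on this disc*
$$\|G^{-1}\|+\|J^+\|+\|J(x)\|\le C,\qquad|h(s)-h(0)|\le(\log p)^{C_1}RT.$$
*Under centered initialization, moreover, $|h_2|\le(\log p)^{C_1}T^{-2}$.*

*Proof.* See Appendix D. □

The usual approach controls the Jacobian on a ball that contains the trajectory. With noisy targets this ball has radius of order $\sqrt n$, while the Lipschitz bound for the Jacobian is of order $\sqrt{n/p}$. This is the origin of the requirement that $p$ exceed $n^2$.

We instead view the trajectory as an odd function of the Gaussian vector $(\xi,\theta_0)$. While the curvature along the trajectory is small, this function has small derivatives. Gaussian inequalities then show that the curvature is smaller still. A continuity argument closes the loop, as in proofs of local laws for random matrices [Erdős and Yau, 2017].

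## 4 Discrepancy between Linearized and True Predictions

Cauchy's estimates turn Proposition 2 into bounds on the training interval. Throughout this section, $s=1-e^{-\eta\sigma^2t}$ and $x$ is a fixed unit vector.

**Assumption 4** (Overparameterization)**.** *We have $p\ge p_0$ and*
$$\varepsilon\overset{\rm def}=R\,(\log p)^{C_0+C_1+1}\sqrt{n/p}\le1.$$

For the targets of Proposition 1(b), this reads $p\ge n\,\mathrm{polylog}(p)$. Only the logarithms can be improved, since $G$ is singular when $p<n$.

**Lemma 1** (Stability of the Natural NTK)**.** *Under Assumptions 1–4, with probability at least $1-p^{-10}$, for all $t\ge0$,*
$$\frac1{n\sigma^2}\big\|\hat\Theta^{\rm nat}_t(x,X)-\hat\Theta^{\rm nat}_0(x,X)\big\|\le\varepsilon s.$$
*Under antisymmetric initialization, the bound is $\varepsilon^2s^2$.*

*Proof.* See Appendix E. □

**Theorem 1** (Prediction Error at Nearly Minimal Overparameterization)**.** *Under Assumptions 1–4, the following holds with probability at least $1-p^{-10}$. Natural gradient descent exists for all time, satisfies $\lambda_{\min}(G_t)\ge c$, and converges to an interpolant. For all $t\in[0,\infty]$,*
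$$\big|f_{\theta_t}(x)-f^{\rm lin}_{\theta_t}(x)\big|\le\begin{cases}R\,\varepsilon^2s^2&\text{(centered or antisymmetric initialization),}\\ R\,\varepsilon\,s^2&\text{(standard initialization).}\end{cases}\tag{4}$$
*For each of the three initializations, and simultaneously for all $k\ge1$ and $t\in[0,\infty]$,*
$$\Big|f_{\theta_t}(x)-\sum_{i=0}^kh_is^i\Big|\le R\,\varepsilon^ks^{k+1}.\tag{5}$$

*Proof.* See Appendix E. □

**Corollary 1** (Predictive Distribution at Convergence)**.** *Let Assumptions 1, 2 and 4 hold, with the targets of Proposition 1(b) and centered or antisymmetric initialization. Fix at most $p$ unit test points. With probability at least $1-p^{-9}$, each of them satisfies*
$$\big|f_{\theta_\infty}(x)-J_0(x)J_0^+Y\big|\le(\log p)^{C_2}\,\frac np,$$
*where $C_2$ is absolute. The same quantity bounds the Lévy–Prokhorov distance, for the maximum norm, between the joint laws of the true and the linearized predictions.*

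*Proof.* See Appendix E. □

For comparison, the bound in Theorem 1 of Rudner et al. [2019] is at least
$$s\,\|r\|\sqrt{\|J_0(x)\|^2/\lambda_{\min}(G_0)}.$$
Here $\lambda_{\min}(G_0)\le\sup_{\mathbb R}|\phi'|^2$, and $\|J_0(x)\|^2$ concentrates around $\mathbb E\phi'(z)^2>0$. With unit-variance noise, their bound is therefore at least $cs\sqrt n$ with high probability, however wide the network is. Theorem 1 replaces $\sqrt n$ by $n/p$, up to logarithms, when the initial output is zero. It also proves the positive definiteness of $G_t$ that they assume.

The expansion (5) is a natural-gradient counterpart of the neural tangent hierarchy of Huang and Yau [2020], and it converges at finite width. The next result shows that the rate $n/p$ is attained throughout the range of sample sizes.

**Proposition 3** (Sharpness of the Rate)**.** *Let $\phi=\sin$, with antisymmetric initialization. There are absolute constants $c,C,K>0$ such that, whenever $Cd\le n\le d^2$, there exist inputs satisfying Assumption 2, Gaussian targets satisfying Assumption 3 with $R=1$, and a unit vector $x$ for which*
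$$\mathbb P\Big(\big|f_{\theta_\infty}(x)-f^{\rm lin}_{\theta_\infty}(x)\big|\ge\frac{c\,n}{p\log^2n}\Big)\ge c$$
*for all sufficiently large even $m$.*

*Proof.* See Appendix F. □

## 5 Conclusion

For two-layer networks with zero initial output, the error of linearizing natural gradient descent is governed by the ratio of samples to parameters. This remains true down to within logarithmic factors of $p=n$. Unlike the bound of Rudner et al. [2019], the result is restricted to a class of networks and data: the proof uses an odd analytic activation, random targets and $n\le d^2$. For standard initialization without centering we obtain the rate $\sqrt{n/p}$, which we do not claim is sharp.

# Supplementary Material

## Appendix A Notation and Standard Tools

Since $\phi$ is odd, the orthogonal substitution $w_j\mapsto a_jw_j$ lets us assume that all $a_j=1$. Antisymmetric initialization then reads $w_{j+m/2}=-w_j$. By Cauchy's estimates, every derivative of $\phi$ is bounded on $|\mathrm{Im}\,z|\le2\nu$.

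Put $\ell=\log p$ and $\delta=\sqrt{n/p}$. We write $a\lesssim b$ if $a\le C\ell^{C'}b$ with $C'$ absolute. Assumption 2 gives
$$\|X\|\lesssim\sqrt{n/d}=\delta\sqrt m\le\sqrt d.\tag{6}$$
The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_\infty$ is the largest modulus of an entry, and $\circ$ is the entrywise product. Let $X^{(k)}$ be the $k$-th entrywise power of $XX^\top$. Condition 2 says that
$$X^{(2)}-\mathbf 1\mathbf 1^\top/d\preceq K\log n\;I_n.\tag{7}$$
By the Schur product theorem, entrywise multiplication by a positive semidefinite matrix preserves $\preceq$.

We use the following facts. In them, $\omega,\omega',g$ are independent standard Gaussian vectors.

**(F1)** [Ledoux and Talagrand, 1991, Nourdin and Peccati, 2012] If $A$ is $L$-Lipschitz, then $\mathbb P(A(\omega)\ge\mathbb EA+t)\le e^{-t^2/(2L^2)}$. For Lipschitz $A$ and $B$,
$$\mathrm{Cov}(A,B)=\int_0^1\mathbb E\big\langle\nabla A(t\omega+\sqrt{1-t^2}\,\omega'),\nabla B(\omega)\big\rangle\,dt.$$
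In particular, $\mathrm{Var}\,A\le\mathbb E\|\nabla A\|^2$.

**(F2)** Let $U$ be a Lipschitz map into a finite-dimensional space with a seminorm $|\cdot|$. For $q\ge1$,
$$\big\||U-\mathbb EU|\big\|_{L^q}\le C\sqrt q\,\big\|\mathbb E_g|DU(\omega)g|\big\|_{L^q}.$$
This is the Maurey–Pisier inequality [Pisier, 1986], combined with the equivalence of Gaussian moments [Ledoux and Talagrand, 1991].

**(F3)** [Tropp, 2015, Theorem 4.1.1] A real $q_1\times q_2$ matrix $B$ that is linear in $g$ satisfies
$$(\mathbb E\|B\|)^2\le2\log(q_1+q_2)\max\{\|\mathbb EBB^\top\|,\|\mathbb EB^\top B\|\}.$$

**(F4)** [Tropp, 2015, Theorem 5.1.1] Let $A$ be a sum of independent positive semidefinite $q\times q$ matrices of norm at most $L$, and let $\mu=\lambda_{\min}(\mathbb EA)$. Then $\mathbb P(\lambda_{\min}(A)\le\mu/2)\le qe^{-\mu/(8L)}$. For $t\ge e\|\mathbb EA\|$, also $\mathbb P(\|A\|\ge t)\le q(e\|\mathbb EA\|/t)^{t/L}$.

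## Appendix B The Data and the Initial Gram Matrix

*Proof of Proposition 1.* (a) A $k\times d$ matrix with independent centered isotropic subgaussian rows has norm at most $\sqrt k+C(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ [Vershynin, 2018, Theorem 4.6.1]. Apply this to $\sqrt d\,X_I$ with $t^2=3|I|\log n$. A union bound over $I$ gives condition 1.

The vectors $x_ix_i^\top-I_d/d\in\mathbb R^{d^2}$ have norm at most one, and their second-moment matrix has norm at most $2/d^2$. So (F4) with $t=C\log n$ gives condition 2.

With high probability, $|x_i\cdot x_k|\le C\sqrt{\log n/d}$ for all $i\ne k$. This gives condition 3, because $n(\log n/d)^{5/2}\to0$.

(b) By (7) and condition 1,
$$X^{(3)}\preceq K\log n\,I+XX^\top/d\preceq3K\log n\,I.$$
Entrywise multiplication by $XX^\top$ extends this bound to all $X^{(k)}$ with $k\ge3$. Using (7) again, $\mathrm{Cov}(Y)\preceq4K\log n\,S^2$. Take $F(\xi)=\mathrm{Cov}(Y)^{1/2}\xi$. □

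The next lemma is a simple form of the kernel concentration of Montanari and Zhong [2022]. Let $\gamma=\lambda_{\min}(S^{-1}G_0S^{-1})^{1/2}$, the least singular value of $S^{-1}J_0$.

**Lemma 2** (Initial Gram Matrix)**.** *For some $c_0=c_0(\phi)>0$, we have $\mathbb P(\gamma<c_0)\le n\exp(-cm/\|X\|^2)$.*

*Proof.* Let $\mu_k$ be the normalized Hermite coefficients of $\phi'$, so that $\mathbb EG_0=\sum_k\mu_k^2X^{(k+1)}$. We have $\mu_0\ne0$. Also $\mu_k\ne0$ for some $k\ge4$, since $\phi'$ is bounded and not constant. For this $k$, condition 3 and Gershgorin's theorem give $X^{(k+1)}\succeq I/2$. Thus $\mathbb EG_0\succeq cS^2$.

The matrix $G_0$ is a sum of $m$ or $m/2$ independent positive semidefinite matrices of norm at most $C\|X\|^2/m$. Conjugate by $(\mathbb EG_0)^{-1/2}$ and apply (F4). □

## Appendix C Three Gaussian Estimates

The first estimate will control the Hessians of individual neurons. Let
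$$\mathcal Z=\{z\in X\mathbb C^d:\ \|z\|_\infty\le5p,\ \|\mathrm{Im}\,z\|_\infty\le\nu\},$$
and define a seminorm on $\mathbb C^n$ by
$$\|u\|_*=\frac1{\sqrt m}\sup_{z\in\mathcal Z}\big\|X^\top\mathrm{diag}(u\circ\phi''(z))X\big\|.$$

**Lemma 3** (Hessian Seminorm)**.** *We have $\|u\|_*\lesssim\delta\|u\|$. For every complex matrix $A$ with $n$ rows, $\mathbb E\|Ag\|_*\lesssim\delta\|A\|$.*

*Proof.* The first claim follows from (6) and $\|\mathrm{diag}(u)X\|_F=\|u\|$.

For the second, split $A$ into real and imaginary parts and normalize to $\|A\|\le1$. Adding an independent centered Gaussian vector can only increase the expectation, so it suffices to treat $A=I_n$.

The set $\mathcal Z$ has real dimension at most $2d$. It therefore has a $1/p$-net in $\|\cdot\|_\infty$ of size $e^{Cd\ell}$. Passing to this net changes the matrix by at most $C\|g\|_\infty\|X\|^2/p$ in norm. The real and imaginary parts of the matrix are symmetric. Its norm is thus at most four times the maximum of
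$$\Big|\sum_ig_i\phi''(z_i)(x_i\cdot y)^2\Big|$$
over $y$ in a $1/4$-net of the unit sphere of size $9^d$.

Let $I$ index the $d$ largest values of $|x_i\cdot y|$. Condition 1 gives $\sum_{i\in I}(x_i\cdot y)^2\lesssim1$, and hence $(x_i\cdot y)^2\lesssim1/d$ for $i\notin I$. The terms in $I$ contribute $\lesssim\|g\|_\infty$. The other terms sum to a Gaussian variable of variance $\lesssim n/d^2$. The expected maximum over both nets is therefore $\lesssim1+\sqrt d\cdot\sqrt n/d\lesssim\delta\sqrt m$. □

For $B\in\mathbb C^{n\times m}$ with columns $B_j$, define the $n\times p$ matrix
$$\mathcal K(B)=m^{-1/2}\big[\mathrm{diag}(B_1)X,\dots,\mathrm{diag}(B_m)X\big].$$
Then $J=\mathcal K(\phi'(X\theta^\top))$ and $\|\mathcal K(B)\|_F=m^{-1/2}\|B\|_F$.

**Lemma 4** (Gaussian Perturbations of the Jacobian)**.** *Let $U\in\mathbb C^{m\times d}$ be linear in $g$. Suppose that $\|U\|_F\le L_1\|g\|$ and that every row satisfies $\|u_j\|\le L_2\|g\|$. Put $L=\delta L_1+L_2$. For a fixed $A\in\mathbb C^{n\times m}$, let $B=A\circ(XU^\top)$. Then*
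$$\mathbb E\|B\|\lesssim L\|A\|_\infty\sqrt p,\qquad\mathbb E\|\mathcal K(B)\|\lesssim L\big(\|A\|_\infty+\|A\|/\sqrt p\big).$$

*Proof.* By splitting into real and imaginary parts, we may take $A$ and $U$ real. Let $D_j=\mathrm{diag}(A_j)$. Since $\mathrm{Cov}(u_j)\preceq L_2^2I$,
$$\|\mathbb EBB^\top\|\le L_2^2\Big\|\sum_jD_jXX^\top D_j\Big\|\le L_2^2\|A\|_\infty^2m\|X\|^2\lesssim L^2\|A\|_\infty^2p.$$
For a unit vector $y\in\mathbb R^m$, the entry $(By)_i$ is the inner product of $U$ with a matrix of Frobenius norm at most $\|A\|_\infty$. Hence
$$\mathbb E\|By\|^2\le nL_1^2\|A\|_\infty^2\le L^2\|A\|_\infty^2p.$$

Next, write $\mathcal K=\mathcal K(B)$. By (7),
$$\mathbb E\mathcal K\mathcal K^\top=\frac1m\sum_jD_j\big[(X\mathrm{Cov}(u_j)X^\top)\circ XX^\top\big]D_j\preceq L_2^2\Big(K\log n\,\|A\|_\infty^2I+\frac{AA^\top}p\Big).$$
For $V\in\mathbb R^{m\times d}$ with rows $V_j$ and $\|V\|_F=1$, we have $(\mathcal KV)_i=m^{-1/2}\sum_jA_{ij}(x_i\cdot u_j)(x_i\cdot V_j)$. Hence
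$$\mathbb E\|\mathcal KV\|^2\le\frac{L_1^2\|A\|_\infty^2}m\sum_{i,j}(x_i\cdot V_j)^2\lesssim\delta^2L_1^2\|A\|_\infty^2.$$
Both claims now follow from (F3). □

The last estimate says that a neuron has nearly the same law in most input directions, in the spirit of Diaconis and Freedman [1984]. Its proof uses the Stein kernel construction of Chatterjee [2009] and Nourdin and Peccati [2012].

**Lemma 5** (Nearly Constant Means)**.** *Let $U(\omega)\in\mathbb R^{d\times4}$ be Lipschitz, with $\mathbb EU=0$ and $\mathbb E\|DU\|^4\lesssim1$. Let $\Phi:\mathbb R^4\to\mathbb C$ be smooth, with derivatives of orders $0$ to $3$ uniformly $\lesssim1$. Then there is a number $\bar\Phi$ with $|\bar\Phi|\lesssim1$ and*
$$\sum_{i=1}^n\big|\mathbb E\Phi(U^\top x_i)-\bar\Phi\big|^2\lesssim d.$$

*Proof.* We may take $\Phi$ real. For columns $U_a,U_b$ of $U$, define the $d\times d$ matrix
$$\Sigma_{ab}(\omega)=\int_0^1\mathbb E_{\omega'}DU_a\big(t\omega+\sqrt{1-t^2}\,\omega'\big)\,dt\;DU_b(\omega)^\top,$$
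and put $q_{ab}=\mathrm{tr}\,\Sigma_{ab}/d$. Then $\mathbb E\|\Sigma_{ab}\|^2\lesssim1$. By (F1), $\mathbb Eq_{ab}=\Gamma_{ab}$, where $\Gamma=\mathbb EU^\top U/d\succeq0$.

Let $V\sim\mathcal N(0,\Gamma)$ be independent of $\omega$. Set $\bar\Phi=\mathbb E\Phi(V)$ and $y_i(t)=\sqrt t\,U^\top x_i+\sqrt{1-t}\,V$. Applying (F1) in $\omega$ and Gaussian integration by parts in $V$ gives
$$\frac d{dt}\mathbb E\Phi(y_i)=\frac12\sum_{a,b}\mathbb E\Big[\Big(\big\langle\Sigma_{ab},x_ix_i^\top-I_d/d\big\rangle+(q_{ab}-\Gamma_{ab})\Big)\partial_{ab}\Phi(y_i)\Big].$$

Regard each of the two terms as a vector indexed by $i$. By the adjoint form of condition 2, the first has norm $\lesssim\mathbb E\|\Sigma_{ab}\|_F\lesssim\sqrt d$.

Pair the second with a unit vector $u\in\mathbb R^n$. Conditionally on $V$, the result is the covariance of $q_{ab}$ with $\sum_iu_i\partial_{ab}\Phi(y_i)$. The gradient of this sum in $\omega$ has norm $\lesssim\|X\|\|DU\|$. By the Cauchy–Schwarz inequality, (F1) and (6), the covariance has modulus $\lesssim\sqrt d$. Integrating over $t\in[0,1]$ finishes the proof. □

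## Appendix D Holomorphic Extension of the Training Dynamics

Put $\rho=\ell^{-C_0}$ and $\Lambda=\rho/\delta=RT\ge2$. In particular, $p^{-1/2}\le\delta\le\rho$. No constant or exponent hidden in the notation below depends on $C_0$. We may therefore choose $C_0$ large, and then $p_0$ large.

Let $\omega$ be the standard Gaussian vector consisting of $\xi$ and the independent rows of $\theta_0$. Write $x_0=x$. Let $\Omega$ be the open set of complex $\theta$ at which $G$ is invertible and $|\mathrm{Im}\,w_j\cdot x_i|<\nu$ for all $j$ and all $0\le i\le n$.

For $\tau\in[0,T]$, the substitution $s=\tau\zeta$ turns (2) into
$$\frac{d\theta}{d\zeta}=v,\qquad v=J^\top\alpha,\qquad\alpha=\tau G^{-1}r.\tag{8}$$
We view $v$ as an $m\times d$ matrix with rows $v_j$. Set
$$Z=X\theta^\top,\qquad\dot Z=Xv^\top,\qquad M=\frac{dJ}{d\zeta}=\mathcal K(\phi''(Z)\circ\dot Z),\qquad H=\sum_{i=1}^n\alpha_i\nabla^2_\theta f_\theta(x_i).$$
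The matrix $H$ is block diagonal, with blocks $H_j=m^{-1/2}X^\top\mathrm{diag}(\alpha\circ\phi''(Xw_j))X$.

If (8) has a holomorphic $\Omega$-valued solution on a neighborhood of $|\zeta|\le1$, define
$$N_\tau(\omega)=\sup_{|\zeta|\le1}\max\Big\{\frac{c_0}\gamma,\ \frac{\|\theta_0\|_F}p,\ \frac{\|S^{-1}M\|}{\rho^{1/2}},\ \frac{\|\alpha\|_*}{\rho^{1/2}},\ \max_{j,\,0\le i\le n}\frac{|v_j\cdot x_i|}{\rho^{1/4}}\Big\}.$$
Otherwise put $N_\tau=\infty$. We write $\partial$ for the derivative with respect to $\omega$ in an arbitrary unit direction.

**Lemma 6** (Sensitivity of the Trajectory)**.** *Suppose that $N_\tau(\omega)\le4$ and $|\zeta|\le1$. Then $\|G^{-1}\|+\|J^+\|+\|J(x)\|\le C$ and $\|\alpha\|+\|v\|_F\le p^C$. Moreover,*
$$\|\partial\theta\|_F+\|\partial v\|_F+\|\partial\alpha\|\le C\big(1+\tau\|G_0^{-1/2}\partial r\|\big)\le C\Lambda,\tag{9}$$
$$\|\partial w_j\|\le C,\qquad\|\partial v_j\|\lesssim\rho+\|\alpha\|_*.\tag{10}$$

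*Proof.* Each $w_j\cdot x_i$ stays within $4\rho^{1/4}\le\min(1,\nu/2)$ of its initial value. Hence $\|J(x)\|\le C$ and $Xw_j\in\mathcal Z$. The latter gives $\|H\|\le\|\alpha\|_*\le4\sqrt\rho$.

Let $P=G_0^{-1/2}$. Then $\|P\|\le\|PS\|=1/\gamma\le C$. Therefore $\|PM\|\le C\sqrt\rho$, and integration gives $\|PJ-PJ_0\|\le C\sqrt\rho$. The rows of $PJ_0$ are orthonormal, so
$$\|PJ\|\le2,\qquad\|(PGP)^{-1}\|\le2.$$
These inequalities bound $G^{-1}=P(PGP)^{-1}P$ and $J^+=(PJ)^\top(PGP)^{-1}P$. The entries of $\tau r=Jv$ are at most $C\sqrt m$ in modulus, which gives the polynomial bounds on $\alpha$ and $v$.

Now differentiate $v=J^\top\alpha$ and $Jv=\tau r$. By symmetry of second derivatives, $(\partial J)v=M\partial\theta$. We obtain
$$\partial v=H\partial\theta+(PJ)^\top P^{-1}\partial\alpha,$$
$$P^{-1}\partial\alpha=(PGP)^{-1}\big(\tau P\partial r-PM\partial\theta-PJH\partial\theta\big).$$
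Hence $\|\partial v\|_F+\|\partial\alpha\|\le C(\tau\|P\partial r\|+\|\partial\theta\|_F)$. Since $\|\partial\theta_0\|_F\le\sqrt2$, Grönwall's inequality along rays gives the first inequality in (9).

We have $\partial r=DF\,\partial\xi-J_0\partial\theta_0$, where the last term is absent in the centered case. So $\|P\partial r\|\le CR$, which completes (9).

Finally,
$$\partial v_j=H_j\partial w_j+m^{-1/2}X^\top\big(\phi'(Xw_j)\circ\partial\alpha\big).$$
The last term has norm $\lesssim\delta\Lambda=\rho$, and so has norm at most one for $C_0$ large. Grönwall's inequality gives (10). □

**Lemma 7** (Regularity of the Control Function)**.** *The function $\min(N_\tau(\omega),4)$ is continuous in $(\tau,\omega)$ and $\ell^{-2}$-Lipschitz in $\omega$.*

*Proof.* Solutions depend continuously on their data. Hence $\{N<\infty\}$ is open in $(\tau,\omega)$, and $N$ is continuous there. For continuity of $\min(N,4)$, it remains to show that $\{N\le4\}$ is closed.

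Take a convergent sequence in this set. By Lemma 6 and the first line of its proof, the corresponding solutions take values in one compact subset of $\Omega$. By local existence, they extend to a common disc of radius greater than one, with values in a slightly larger compact subset. Montel's theorem gives a solution at the limit point. So $N$ is finite there, and it is at most $4$ by continuity.

On the open set $\{N_\tau<4\}$, Lemmas 3 and 6 give
$$|\partial v_j\cdot x_i|\lesssim\sqrt\rho,\qquad\|\partial\alpha\|_*\lesssim\rho,$$
$$\|\partial M\|_F\le Cm^{-1/2}\|X\|\big(\|\partial\theta\|_F+\|\partial v\|_F\big)\lesssim\rho.$$
Likewise $\|\partial J_0\|\lesssim\delta\le\rho$ and $\|\partial\theta_0\|_F/p\lesssim\rho$. So $N_\tau$ is locally Lipschitz on this set with constant $\lesssim\rho^{1/4}$, which is at most $\ell^{-2}$ for $C_0$ large. The function $\min(N_\tau,4)$ is continuous, and constant outside this set. It therefore has the same Lipschitz constant globally. □

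For a random variable $U\ge0$, write $U\prec a$ if $\|U\|_{L^{k\ell}}\le C(k)\ell^{C'}a$ for every integer $k\ge1$, with $C'$ absolute. This relation has four properties.

- It respects sums and products.
- It is preserved by maxima over $p^C$ variables that satisfy it uniformly.
- By Markov's inequality, it implies $\mathbb P(U>\ell^{C'+1}a)\le(C/\ell)^\ell$, which decays faster than any power of $p$.
- By (F2), for Lipschitz $U$,
$$\mathbb E_g|DU\,g|\prec a\quad\Longrightarrow\quad|U-\mathbb EU|\prec a.\tag{11}$$

Let $\Delta(\zeta)=f_{\theta(\zeta)}(x)-f_{\theta_0}(x)$.

**Lemma 8** (Self-Improvement)**.** *Suppose that $\mathbb P(N_\tau\ge2)\le e^{-\ell^4/8}$. Then, after multiplication by the indicator of $\{N_\tau<2\}$,*
$$\sup_{|\zeta|\le1}\Big(\|S^{-1}M\|+\|\alpha\|_*+\max_{j,\,0\le i\le n}|v_j\cdot x_i|\Big)\prec\rho,\qquad\sup_{|\zeta|\le1}|\Delta(\zeta)|\prec\Lambda.$$
*In the centered case, also $\sup_{|\zeta|\le1}|\Delta(\zeta)+\Delta(-\zeta)|\prec1$.*

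*Proof. Step 1: reductions.* We have $d\alpha/d\zeta=-G^{-1}(Mv+JHv)$. By Lemma 6, all the quantities in the statement are thus $p^C$-Lipschitz in $\zeta$ on $\{N_\tau<2\}$. Using a net of polynomial size, we may fix $\zeta$.

Let $\chi=\min\{1,(3-N_\tau)_+\}$. In the rest of this proof, replace
$$\theta\ \text{ by }\ \theta_0+\chi(\theta-\theta_0),\qquad v\ \text{ by }\ \chi v,\qquad\alpha\ \text{ by }\ \chi\alpha,$$
and define $Z,\dot Z,M,\Delta$ from these, using the formula $M=\mathcal K(\phi''(Z)\circ\dot Z)$.

By Lemmas 6 and 7, the new quantities are globally defined and $p^C$-Lipschitz in $\omega$. They coincide with the old ones on the open set $\{N_\tau<2\}$. The complement of this set contributes at most $p^Ce^{-\ell^3/(8k)}$ to the $L^{k\ell}$ norms of their derivatives, which is negligible. We may thus use (9) and (10) when applying (11).

Since $\phi'$ is even and $r$ is odd in $\omega$, the map $\omega\mapsto-\omega$ negates $\theta,v,\alpha$ and preserves $N_\tau$. Consequently
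$$\theta,\quad v,\quad\alpha,\quad\Delta,\quad A_1=\phi''(Z),\quad A_2=\phi'''(Z)\circ\dot Z$$
are odd in $\omega$ and have mean zero.

Permuting neurons preserves $r$ and $N_\tau$. The law of $\theta_0$ is invariant under a transitive group of such permutations. In the antisymmetric case, these permute the pairs and swap within pairs. So the law of $(w_j,v_j)$ does not depend on $j$.

*Step 2: coefficients, velocities and the prediction.* By (9), Lemma 3 and (11), $\|\alpha\|_*\prec\delta\Lambda=\rho$. Then (10) gives $\|Dv_j\|\prec\rho$, and (11) gives $\max_{i,j}|v_j\cdot x_i|\prec\rho$. Since $\|J(x)\|\le C$, (9) and (11) also give $|\Delta|\prec\Lambda$.

*Step 3: fluctuations of $M$.* Conditionally on $\omega$, the matrices $U=D\theta\,g$ and $V=Dv\,g$ satisfy the hypothesis of Lemma 4, with $L\prec1$ and $L\prec\rho$ respectively. We have
$$DA_1\,g=\phi'''(Z)\circ XU^\top,$$
$$DA_2\,g=\phi''''(Z)\circ\dot Z\circ XU^\top+\phi'''(Z)\circ XV^\top.$$
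The first bound of Lemma 4 and (11) yield $\|A_1\|\prec\sqrt p$ and $\|A_2\|\prec\rho\sqrt p$. Also $\|A_1\|_\infty\le C$ and $\|A_2\|_\infty\prec\rho$. Since
$$DM\,g=\mathcal K(A_2\circ XU^\top)+\mathcal K(A_1\circ XV^\top),$$
the second bound of Lemma 4 and (11) yield $\|M-\mathbb EM\|\prec\rho$.

*Step 4: the mean of $M$.* All neurons have the same law, so $\mathbb EM=\rho\,\mathcal K(u\mathbf 1^\top)$, where
$$u_i=\mathbb E\big[\phi''(w_1\cdot x_i)\,(v_1\cdot x_i)/\rho\big],\qquad\|u\|_\infty\lesssim1.$$
In particular, $\|S^{-1}\mathbb EM\|=\rho\|S^{-1}\mathrm{diag}(u)X\|$.

Apply Lemma 5 to the four columns given by the real and imaginary parts of $w_1$ and $v_1/\rho$. Take $\Phi(z,y)=\phi''(z)y$ on $\mathbb C^2=\mathbb R^4$, multiplied by a smooth cutoff. The cutoff equals one where $|\mathrm{Im}\,z|\le\nu$ and $|y|\le\ell^{C'}$, and vanishes where either bound is exceeded by a factor of two.

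By Step 2, for $C'$ large the cutoff is active with probability smaller than any power of $p$. Since $|v_1\cdot x_i|/\rho\le p$ always, it changes each $u_i$ by at most $1/p$. Therefore
$$u=\bar\Phi\mathbf 1+u',\qquad|\bar\Phi|+\|u'\|_\infty\lesssim1,\qquad\|u'\|^2\lesssim d.$$
With $I(t)=\{i:|u_i'|^2>t\}$, condition 1 gives
$$\|\mathrm{diag}(u')X\|^2\le\int_0^{\|u'\|_\infty^2}\|X_{I(t)}\|^2\,dt\le K\log n\,\big(\|u'\|_\infty^2+\|u'\|^2/d\big)\lesssim1.$$
Since $\|S^{-1}X\|\le1$ and $\|S^{-1}\|\le1$, we conclude that $\|S^{-1}\mathbb EM\|\lesssim\rho$. Together with Step 3, this gives $\|S^{-1}M\|\prec\rho$.

*Step 5: the centered case.* Here $r=Y$ does not depend on $\theta_0$. Negating $\theta_0$ with $\xi$ fixed replaces $\theta(\zeta)$ by $-\theta(-\zeta)$ and preserves $N_\tau$. Thus $\Delta(\zeta)+\Delta(-\zeta)$ has mean zero conditionally on $\xi$.

By the first inequality in (9) with $\partial r=0$, its gradient in $\theta_0$ has norm at most $C$ on $\{N_\tau<2\}$. Applying (F2) conditionally on $\xi$ and integrating proves the last claim. □

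*Proof of Proposition 2.* The function $\mu(\tau)=\mathbb E\min(N_\tau,4)$ is continuous by Lemma 7. The first two entries in the definition of $N_\tau$ are at most one with probability $1-o(1)$ as $p\to\infty$. This follows from Lemma 2, from $\|X\|^2/m\lesssim\rho^2$, and from $\mathbb E\|\theta_0\|_F^2=p$. The other three entries vanish at $\tau=0$, so $\mu(0)\le5/4$.

Suppose that $\mu(\tau)\le3/2$. Lemma 7 and (F1) give $\mathbb P(N_\tau\ge2)\le e^{-\ell^4/8}$. By Lemma 8, the last three entries of $N_\tau$ are then $\prec\sqrt\rho$ on $\{N_\tau<2\}$. For $C_0$ large, it follows that $\mathbb P(N_\tau\le1)=1-o(1)$, uniformly in $\tau$. Hence $\mu(\tau)\le5/4$ for $p\ge p_0$.

By continuity, $\mu\le5/4$ on all of $[0,T]$. So $\mathbb P(N_T\ge2)\le e^{-\ell^4/8}$, and Lemma 8 applies at $\tau=T$.

For a suitable absolute $C_1$, the following therefore holds with probability at least $1-p^{-10}$. We have $N_T<2$ and $\sup|\Delta|\le\ell^{C_1}\Lambda$. In the centered case we also have $\sup|\Delta(\zeta)+\Delta(-\zeta)|\le\ell^{C_1}$.

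Lemma 6 gives the matrix bounds, and $\Delta(\zeta)=h(T\zeta)-h(0)$ gives the bound on $h$. The coefficient of $\zeta^2$ in $\Delta(\zeta)+\Delta(-\zeta)$ is $2h_2T^2$, so Cauchy's estimate gives the bound on $h_2$. □

## Appendix E Bounds on the Discrepancy

Under Assumption 4, $1/T=\varepsilon\ell^{-C_1-1}\le1/2$. We work on the event of Proposition 2. The solution of (2) is real for real $s$. By Section 2.1, natural gradient descent therefore exists for all time and converges to an interpolant, and $\lambda_{\min}(G_t)\ge1/C$.

We first record a symmetry of the antisymmetric case. Let $\pi$ be the orthogonal involution of parameter space that swaps $w_j$ with $w_{j+m/2}$ and negates both. Then $\pi\theta_0=\theta_0$ and $f_{\pi\theta}=-f_\theta$. Hence $J(\pi\theta)=-J(\theta)\pi$ and $J^+(\pi\theta)=-\pi J^+(\theta)$. Uniqueness in (2) gives $\theta(-s)=\pi\theta(s)$. It follows that
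$$h\text{ is odd in }s,\qquad G\text{ and }J(x)J^+\text{ are even in }s.\tag{12}$$

*Proof of Lemma 1.* The vector $J(x)J^+-J_0(x)J_0^+$ is holomorphic and bounded by $C$ on $|s|\le T$, and it vanishes at $s=0$. By the Schwarz lemma, its norm on $[0,1]$ is at most $Cs/T\le\varepsilon s$. In the antisymmetric case it vanishes to second order by (12), which gives $C(s/T)^2\le\varepsilon^2s^2$. □

*Proof of Theorem 1.* Cauchy's estimates give $|h_i|\le\ell^{C_1}RT^{1-i}$ for $i\ge1$. Hence, for $s\in[0,1]$ and $k\ge1$,
$$\sum_{i>k}|h_i|s^i\le2\ell^{C_1}RT^{-k}s^{k+1}\le\frac2\ell R\,\varepsilon^ks^{k+1}.$$
This proves (5). By (3), the case $k=1$ is the second line of (4).

In the antisymmetric case, $h_2=0$ by (12). In the centered case, $|h_2|\le\ell^{C_1}T^{-2}\le\varepsilon^2/\ell$. Adding $|h_2|s^2$ to the tail bound for $k=2$ gives the first line of (4). □

*Proof of Corollary 1.* Take $t=\infty$ and $R^2=4K\log n$ in (4), and use a union bound over the test points. If two coupled random vectors are within distance $a$ except with probability at most $a$, their laws are within Lévy–Prokhorov distance $a$. This applies because $p^{-9}\le n/p$. □

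## Appendix F Sharpness of the Rate

*Proof of Proposition 3.* We bound the coefficient $h_3$ from below. Note that $d\ge C$, so $d$ is large.

*Step 1: the data.* Draw $x_1,\dots,x_{n-1}$ uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}\times\{0\}$, and let $u_{ik}=x_i\cdot x_k$. By Proposition 1(a) and Markov's inequality, some outcome satisfies conditions 1–3 in dimension $d-1$ and has $\sum_{i,k<n}u_{ik}^4\le Cn$. Fix such an outcome. Negate points as needed to make every first coordinate positive, which preserves all these properties. Call the resulting matrix $\tilde X$.

Add the point $x_n=e_d$. Replacing the centering $I_{d-1}/(d-1)$ by $I_d/d$ changes it by $(d(d-1))^{-1/2}\le2/\sqrt n$ in Frobenius norm. So Assumption 2 holds in dimension $d$ with an absolute $K$.

The expected initial Gram matrix $\bar G$ of the first $n-1$ points has entries $e^{-1}u_{ik}\cosh u_{ik}$. It is invertible by the proof of Lemma 2. Let $\Pi$ be the orthogonal projector onto $\ker\tilde X^\top$. It annihilates the linear term of this kernel, so the proof of Proposition 1(b) gives $\|\bar G\Pi\|\le3K\log n$.

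For a standard Gaussian vector $(\tilde\xi,\xi_n)$, set
$$(y_i)_{i<n}=\frac{\bar G\Pi\tilde\xi}{3K\log n},\qquad y_n=\xi_n,\qquad x=\frac{e_1+e_d}{\sqrt2}.$$
Then Assumption 3 holds with $R=1$. Put $b=e_1/\sqrt2$. For all $i<n$,
$$b\cdot x_i=\beta\overset{\rm def}=(2d-2)^{-1/2}.$$

*Step 2: one term of $h_3$.* Since $x_n$ is orthogonal to the other inputs, $G$ is block diagonal and (2) splits into two independent systems. One moves the last coordinates of the $w_j$ and involves only $y_n$. The other moves the remaining coordinates and involves only $\tilde\xi$. Let $z_j$ be the initial last coordinate of $w_j$. Then
$$\frac{\partial h(s)}{\partial y_n}\Big|_{y_n=0}=\frac s{\sqrt2}\cdot\frac{\sum_j\cos z_j\,\cos\big(z_j/\sqrt2+b\cdot w_j(s)\big)}{\sum_j\cos^2z_j}.$$
The coefficient of $s^3$ in this expression is a quadratic form $Q_m(\tilde\xi)$. The part of $h_3$ of degree one in $\xi_n$ is $\xi_nQ_m(\tilde\xi)$.

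In the second system, $w_j'=m^{-1/2}\sum_{i<n}\alpha_i(s)\cos(w_j\cdot x_i)x_i$, where now $\alpha=G^{-1}Y$. By (12), $\alpha'(0)=0$. At $s=0$, the second $s$-derivative of a function of these coordinates is therefore given by $m^{-1}\mathcal L^2$, where
$$\mathcal L=\sum_{i<n}\alpha_i(0)\cos(w\cdot x_i)\,x_i\cdot\nabla_w.$$

Let $m\to\infty$. By the law of large numbers, $(\alpha_i(0))_{i<n}$ converges to $\bar\alpha=\Pi\tilde\xi/(3K\log n)$. We use $\bar\alpha$ in $\mathcal L$ from now on. For $z\sim\mathcal N(0,1)$ we have $\mathbb E[\cos z\sin(z/\sqrt2)]=0$. Hence, coefficientwise in probability,
$$mQ_m\to c_1\,\mathbb E_w\mathcal L^2\cos(b\cdot w),\qquad c_1=\frac{\mathbb E[\cos z\cos(z/\sqrt2)]}{2\sqrt2\,\mathbb E\cos^2z}>0.$$

*Step 3: evaluation.* Write $t_0=b\cdot w$ and $t_i=x_i\cdot w$. Then
$$\mathcal L^2\cos t_0=\sum_{i,k<n}\bar\alpha_i\bar\alpha_k\big(\beta u_{ik}\sin t_0\sin t_i-\beta^2\cos t_0\cos t_i\big)\cos t_k.$$
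The product-to-sum formulas and $\mathbb E\cos(a\cdot w)=e^{-\|a\|^2/2}$ give, with $u=u_{ik}$,
$$\mathbb E[\cos t_0\cos t_i\cos t_k]=\tfrac12e^{-5/4}\big(e^u+e^{-u}\cosh2\beta\big),$$
$$\mathbb E[\sin t_0\sin t_i\cos t_k]=\tfrac12e^{-5/4}e^{-u}\sinh2\beta.$$
Therefore
$$\mathbb E_w\mathcal L^2\cos t_0=-\tfrac12e^{-5/4}\beta^2\sum_{i,k<n}\bar\alpha_i\bar\alpha_k\kappa(u_{ik}),$$
where
$$\kappa(u)=e^u+e^{-u}\cosh2\beta-ue^{-u}\frac{\sinh2\beta}\beta.$$

We have $\tilde X^\top\bar\alpha=0$. The first column of $\tilde X$ is constant, so also $\sum_i\bar\alpha_i=0$. We may thus replace $\kappa$ by $\tilde\kappa(u)=\kappa(u)-\kappa(0)-\kappa'(0)u$. This function satisfies $|\tilde\kappa(u)|\le Cu^2$ on $[-1,1]$, and $\tilde\kappa(1)\to e-e^{-1}>2$ as $d\to\infty$.

Let $B=(\tilde\kappa(u_{ik}))_{i,k<n}$, so that $\|B\|_F\le C\sqrt n$. Since $I-\Pi$ has rank at most $d$,
$$\mathbb E\,\tilde\xi^\top\Pi B\Pi\tilde\xi=\mathrm{tr}(\Pi B)\ge2(n-1)-C\sqrt{dn}\ge n$$
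once $n/d$ exceeds an absolute constant. It follows that
$$|\mathbb E_{\tilde\xi}Q_m|\ge\frac{c\,n}{p\log^2n}$$
with probability tending to one over $\theta_0$.

*Step 4: conclusion.* The polynomial $(5\xi_n-\xi_n^3)/2$ is orthogonal to $1$, $\xi_n^2$ and $\xi_n^3$, and has inner product one with $\xi_n$. Its inner product with $h_3$ is therefore $\mathbb E_{\tilde\xi}Q_m$. By the Cauchy–Schwarz inequality, $(\mathbb E_\xi h_3^2)^{1/2}\ge cn/(p\log^2n)$.

Gaussian hypercontractivity for cubic polynomials gives $\mathbb E_\xi h_3^4\le9^3(\mathbb E_\xi h_3^2)^2$ [Nourdin and Peccati, 2012]. By the Paley–Zygmund inequality, $|h_3|\ge cn/(p\log^2n)$ with probability at least $c$.

Finally, $h_2=0$, so (5) with $k=3$ gives
$$\big|f_{\theta_\infty}(x)-f^{\rm lin}_{\theta_\infty}(x)-h_3\big|\le\varepsilon^3=o(1/m)$$
with probability tending to one. This proves the proposition. □
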